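# On weak convergence and exact rates of kernel mode estimates with data-dependent bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode of a density on $\mathbf R^d$ is estimated by maximizing a kernel density estimate with bandwidth $h$. The kernel is smooth and symmetric with sufficiently light tails, and the density is twice continuously differentiable near a well-separated, nondegenerate mode. Romano's limit theorem for this estimate as a process in $h$ requires $d=1$ and $nh^5/\log n\to\infty$. Here the limit process is found whenever $h\to0$, $nh^d/\log n\to\infty$ and $nh^{d+4}$ converges in $[0,\infty]$. If $nh^{d+4}\to0$, it is a jump process. In that case normality survives all data-dependent changes of the bandwidth of relative size $\varepsilon_n$ if and only if $\varepsilon_n^2\log(1/nh^{d+4})\to0$, and every limit law can occur if this quantity tends to infinity. Finally, the largest standardized error over a bandwidth interval in this range is at most $\{(3+o_P(1))\log\log n\}^{1/2}$. The constant 3 is attained when the interval contains a polynomial range of undersmoothing bandwidths.

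## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbf R^d$ with mode $\theta$. For a kernel $K$ and a bandwidth $h$, put

$$\hat f_{n,h}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),$$

and let $\hat\theta_{n,h}$ be the lexicographically smallest maximizer of $\hat f_{n,h}$. Since $h$ is usually computed from the data, one needs to understand the process $h\mapsto\hat\theta_{n,h}$.

For nonrandom bandwidths, asymptotic normality goes back to Parzen [14] and Eddy [6]. Konakov [10] treated the multivariate case, and Mokkadem and Pelletier [13] gave a multivariate central limit theorem and a law of the iterated logarithm in $n$. Bandwidth selection is studied in [8], and [4] is a survey. The closest result to ours is Theorem 2.1 of Romano [16]. For $d=1$, $nv_n^5/\log n\to\infty$ and $nv_n^7$ convergent, he showed that the normalized process $b\mapsto\hat\theta_{n,bv_n}$ has a Gaussian limit. He concluded that a random bandwidth $h_n$ with $h_n/v_n\to1$ in probability gives the same limit law as $v_n$.

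These limit theorems rest on a linearization of $\nabla\hat f_{n,h}$, which requires a consistent estimate of the curvature of $f$. This leaves three gaps. First, it excludes the order $n^{-1/(d+4)}$ produced by the usual density bandwidth selectors. Second, it excludes all smaller bandwidths, although the estimate remains consistent as long as $nh^d/\log n\to\infty$. Third, it gives no error bound for a selector that is free to search this whole range.

All three are treated here. Section 2 gives the limit of the bandwidth process in each regime, and the exact accuracy that a random bandwidth must have. Section 3 gives the exact worst-case error over all bandwidths. The proofs are in Section 4, and Section 5 collects auxiliary results.

We consider nonrandom ranges $[a_n,b_n]$ with

$$0<a_n\le b_n\to0,\qquad na_n^d/\log n\to\infty.\tag{1.1}$$

The starting point is the following variant of known consistency results [7, 16].

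**Proposition 1.1.** *Under (1.1) and assumptions (A) and (B) of Section 2, $\sup_{a_n\le h\le b_n}|\hat\theta_{n,h}-\theta|\to0$ in probability.*

## 2. Weak convergence results

The assumptions on the density and the kernel are as follows.

**(A)** For each $\delta>0$, $\sup_{|x-\theta|>\delta}f(x)<f(\theta)$. Near $\theta$, $f$ is twice continuously differentiable, and $M=-\nabla^2f(\theta)$ is positive definite.

**(B)** $K$ is an even probability density with locally Lipschitz second derivatives. Its partial derivatives of orders $0,1,2$ and, almost everywhere, $3$ are bounded in absolute value by $C(1+|z|)^{-d-5}$.

Define

$$\sigma^2=\int K^2,\qquad\Sigma=\int\nabla K\,\nabla K^\top,\qquad\gamma^2=\sigma^{-2}\int\big(z\cdot\nabla K+\tfrac d2K\big)^2.$$

Here $\Sigma$ is positive definite because $K$ is not constant in any direction, and $\gamma>0$ because $K$ is not homogeneous of degree $-d/2$. Let $\theta_h$ be the maximizer of $f_h=E\hat f_{n,h}$. By Lemma 5.2, it is unique for small $h$ and equals $\theta+o(h)$. Put

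$$u_n(h)=\Big\{1+\frac d2\log_+\frac1{nh^{d+4}}\Big\}^{1/2},$$

and define the standardized error

$$T_n(h)=\begin{cases}\Big(\dfrac{nh^{d+2}}{f(\theta)}\Big)^{1/2}\Sigma^{-1/2}M(\hat\theta_{n,h}-\theta_h),&nh^{d+4}\ge1,\\[2ex]\Big(\dfrac{nh^du_n(h)^2}{f(\theta)\sigma^2}\Big)^{1/4}M^{1/2}(\hat\theta_{n,h}-\theta),&nh^{d+4}<1.\end{cases}$$

Let $W$ be Gaussian white noise on $\mathbf R^d$. Let $\Xi$ be a Poisson process of points $(x,\xi,\eta)\in\mathbf R^d\times\mathbf R\times\mathbf R$ with mean measure

$$\nu=\mathcal N(0,I_d)(dx)\;e^{-\xi}d\xi\;\mathcal N(0,\gamma^2)(d\eta).$$

For fixed $s$, the values $\xi+s\eta$ have intensity $e^{\gamma^2s^2/2-y}dy$, so almost surely exactly one point maximizes them. Call its $x$-coordinate $\mathcal X(s)$. The process $\mathcal X$ is piecewise constant, with $\mathcal N(0,I_d)$ marginals.

To accommodate both jumps and random bandwidths, write $Z_n\Rightarrow_cZ$ if

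$$(Z_n(s_{n,1}),\dots,Z_n(s_{n,k}))\Rightarrow(Z(s_1),\dots,Z(s_k))$$

for all real $s_1,\dots,s_k$ and all statistics $s_{n,j}\to s_j$ in probability.

**Theorem 2.1.** *Assume (A) and (B). Let $v_n\to0$ be nonrandom, with $nv_n^d/\log n\to\infty$.*

(i) *If $nv_n^{d+4}\to\infty$, then $s\mapsto T_n(v_ne^s)$ converges weakly, in the supremum norm on each compact interval, to the continuous stationary Gaussian process*

$$V(s)=e^{-ds/2}\,\Sigma^{-1/2}\int\nabla K(-e^{-s}z)\,W(dz),$$

*whose marginals are $\mathcal N(0,I_d)$.*

(ii) *If $nv_n^{d+4}\to\rho_0\in(0,\infty)$, then*

$$\frac{\hat\theta_{n,v_ne^s}-\theta}{v_n}\Rightarrow_c\arg\max_t\Big\{e^{-ds}\int K(e^{-s}(t-z))\,W(dz)-\frac12\Big(\frac{\rho_0}{f(\theta)}\Big)^{1/2}t^\top Mt\Big\}.$$

(iii) *If $nv_n^{d+4}\to0$ and $u_n=u_n(v_n)$, then $T_n(v_ne^{s/u_n})\Rightarrow_c\mathcal X(s)$.*

In cases (i) and (ii), therefore, $h_n/v_n\to1$ in probability is enough for $h_n$ to give the same limit law as $v_n$. In case (iii) it is not.

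**Theorem 2.2.** *In the setting of Theorem 2.1(iii), let $0<\varepsilon_n\le1$. Let $\mathcal H$ be the class of sequences of statistics $h_n$ with $|\log(h_n/v_n)|\le\varepsilon_n$.*

(i) *$T_n(h_n)\Rightarrow\mathcal N(0,I_d)$ for every sequence in $\mathcal H$ if and only if $\varepsilon_nu_n\to0$.*

(ii) *If $\varepsilon_nu_n\to\infty$, every probability law on $\mathbf R^d$ is the limit law of $T_n(h_n)$ for some sequence in $\mathcal H$.*

**Remark 2.1.** If $f$ has three continuous derivatives near $\theta$, then

$$\theta_h-\theta=\tfrac12h^2M^{-1}\int K(z)\,\nabla(z\cdot\nabla)^2f(\theta)\,dz+o(h^2).\tag{2.1}$$

With (2.1), Theorem 2.1(i) recovers Romano's limit laws for kernels satisfying (B), without the logarithm in his bandwidth condition.

**Remark 2.2.** The selector that proves necessity in Theorem 2.2(i) does not involve $f$. Those used for (ii) do.

### Discussion

*2.1. The kernel.* Assumption (B) covers the Gaussian and triweight kernels. It asks for more smoothness of $K$ than [16] does. The assumption on $f$ is weaker than in [16], and its smoothness part is still local.

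*2.2. The bandwidth.* Suppose $h_n=v_nS_n$ for a scale statistic $S_n$ with positive limit $s$. Since $u_n=O(\sqrt{\log n})$, the condition $S_n-s=o_P((\log n)^{-1/2})$ suffices in all three regimes. By Theorem 2.2, it cannot be weakened when $v_n=n^{-\alpha}$ and $1/(d+4)<\alpha<1/d$.

*2.3. Related methods.* Parts (i) and (ii) of Theorem 2.1 follow by standard linearization and argmax arguments [9]. The main contributions are the joint limit in (iii), Theorem 2.2 and Theorem 3.1. In (iii), many spurious peaks compete, and $x$, $\xi$ and $\eta$ are the location of a peak, its height and its slope in $\log h$. Poisson limits for high peaks are classical [11]. Exponential tilting for maxima of smoothed Poisson fields appears in [15], and maxima over location and scale are studied in [17]. The intervals on which $\mathcal X$ is constant are the cells of Smith's max-stable process; see [5]. The critical order $n^{-1/5}$ is familiar from the counting of modes [12].

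## 3. Rates for arbitrary bandwidths

Theorem 2.2 shows that no single limit law covers all selectors. One can still ask how large the error can be when nothing is known about $h_n$ except that it lies in $[a_n,b_n]$.

**Theorem 3.1.** *Assume (A), (B) and (1.1), and set*

$$R_n=\sup_{a_n\le h\le b_n}\frac{|T_n(h)|^2}{\log\log n}.$$

(i) *For every $\varepsilon>0$, $P(R_n>3+\varepsilon)\to0$. If $\liminf na_n^{d+4}>0$, then $P(R_n>2+\varepsilon)\to0$.*

(ii) *If $[a_n,b_n]\supset[n^{-\alpha},n^{-\beta}]$ for large $n$, where $1/(d+4)<\beta<\alpha$, then $R_n\to3$ in probability.*

**Remark 3.1.** For asymptotically linear kernel estimates, Armstrong and Kolesár [1] proved a Darling–Erdős theorem in the bandwidth, which gives the constant 2 on polynomial ranges. Informally, the constant 3 arises because the mode moves to a new peak about $u_n$ times per unit of $\log h$. It thus has $(\log n)^{3/2}$ opportunities for a large error, rather than $\log n$.

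**Remark 3.2.** Uniform-in-bandwidth bounds on $\|\hat f_{n,h}-f_h\|_\infty$, as in [7], bound the stochastic error of the mode by a multiple of $(\log n/nh^d)^{1/4}$. On $[n^{-\alpha},n^{-\beta}]$, Theorem 3.1 improves this by a factor of order $(\log\log n/\log n)^{1/2}$, and supplies the exact constant.

## 4. Proofs

Take $\theta=0$ and $f_0=f(0)$. The letters $c,C$ denote positive constants that may change from line to line. For $v\in[a_n,b_n]$, write

$$\mu=nv^df_0,\qquad\rho=nv^{d+4},\qquad h=ve^\tau,\qquad\hat t_\tau=\hat\theta_{n,h}/v.$$

The points $X_i/v$ form a point process $N$ with mean density $\mu q$, where $q(z)=f(vz)/f_0$ and $0\le1-q(z)\le Cv^2|z|^2$. Put

$$\mathbb Gg=\mu^{-1/2}\int g\,d(N-EN),\qquad\Psi(y)=\min(y^2,y\sqrt\mu).$$

Then

$$\frac{\sqrt\mu}{f_0}\hat f_{n,h}(vt)=\frac{\sqrt\mu}{f_0}f_h(vt)+G(t,\tau),\qquad G(t,\tau)=\mathbb G\big[e^{-d\tau}K(e^{-\tau}(t-\cdot))\big].\tag{4.1}$$

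By (B), for bounded $\tau$, Lemma 5.1 applies to $G$ and its first two derivatives, with the same constants on every unit cube.

**Proof of Proposition 1.1.** Let $|\tau|\le1$ and $\varepsilon>0$. For $j\in\mathbf Z^d$, put $Z_j=\int(1+|z-j|)^{-d-1}N(dz)$. Then $\sum_jEZ_j\le Cn$, and $\hat f_{n,h}(vt)\le CZ_j/\mu$ for $t\in j+[0,1]^d$.

At most $Cn$ indices have $EZ_j\ge1$, and on their cubes we apply Lemma 5.1. On the other cubes $f_h\le C/\mu$, and we apply Markov's inequality with $Ee^{Z_j}-1\le e^{2EZ_j}-1\le7EZ_j$. Together these give

$$P\Big(\sup_{|\tau|\le1}\|\hat f_{n,h}-f_h\|_\infty>\varepsilon\Big)\le Cne^{-c_\varepsilon\mu}.$$

The range $[a_n,b_n]$ is covered using $O(\log n)$ values of $v$. Now use (1.1) and Lemma 5.2. □

**Localization.** For Theorem 2.1, take $a_n=b_n=v=v_n$. Fix $S\ge1$. Choose $\delta_n\to0$ so slowly that $\delta_n\ge1/\log n$, $\delta_n^8\ge\log n/(na_n^d)$, and, with probability tending to 1,

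$$|\hat\theta_{n,h}|\le\delta_n\quad\text{for all }h\in[e^{-S}a_n,e^Sb_n].\tag{4.2}$$

By fact (F1) of Section 5, the sample can be coupled with a Poisson process $\Pi$ of intensity $nf$ so that the two agree on $\{|x|\le2\delta_n\}$ with probability tending to 1. Let $E_n$ be the event that they agree there, that $\Pi$ has at most $2n$ points, and that (4.2) holds. Then $P(E_n)\to1$.

On $E_n$, suppose that $2^jr<|\hat t_\tau-\theta_h/v|\le2^{j+1}r$. By (4.1) and Lemma 5.2, $|G(t,\tau)|\ge c\sqrt\rho\,4^jr^2$ for some $|t|\le1+2^{j+1}r$. Summing Lemma 5.1 over unit cubes and over $j\ge0$ gives, for all $r>0$,

$$P\Big(E_n;\ \sup_{|\tau|\le S}|\hat t_\tau-\theta_h/v|>r\Big)\le C(1+r)^de^{-c\Psi(\sqrt\rho\,r^2)}.\tag{4.3}$$

**Proof of Theorem 2.1(i) and (ii).** Let

$$V_n(t,\tau)=\mathbb G\big[e^{-d\tau/2}\Sigma^{-1/2}\nabla K(e^{-\tau}(t-\cdot))\big].$$

Since $q\to1$, Lindeberg's theorem shows that the finite-dimensional laws of $(G,V_n)$ converge to those obtained by integrating the same functions against $W$. The derivatives of $G$ and $V_n$ are $O_P(1)$ uniformly on compact sets, by Lemma 5.1. Hence the weak convergence holds in the locally uniform topology.

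On $E_n$ we have $\nabla f_h(\hat\theta_{n,h})=-(M+o(1))(\hat\theta_{n,h}-\theta_h)$. Setting the gradient of (4.1) to zero therefore gives, uniformly in $v$ and $|\tau|\le S$,

$$T_n(h)=(I_d+o(1))\,V_n(\hat t_\tau,\tau)\qquad\text{if }nh^{d+4}\ge1.\tag{4.4}$$

If $\rho\to\infty$, then $\sup_{|\tau|\le S}|\hat t_\tau|\to0$ in probability by (4.3), and (i) follows.

If $\rho\to\rho_0$, Lemma 5.2 gives, locally uniformly in $(t,\tau)$,

$$\sqrt\mu\,(f_h(vt)-f_h(0))/f_0\to-\tfrac12(\rho_0/f_0)^{1/2}t^\top Mt.$$

The variables $\hat t_{s_{n,j}}$ are tight by (4.3). In any joint subsequential limit with $G$, the $j$th of them maximizes the limiting criterion at $s_j$. That maximizer is unique by (F2), which proves (ii). □

**Small bandwidths.** In Lemmas 4.1–4.4, asymptotic notation refers to $n\to\infty$ and $\rho\to0$, uniformly in $v\in[a_n,b_n]$. Put $u=u_n(v)$, so that $u\to\infty$ and $u^2=O(\log n)=o(\mu)$. Define

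$$D=\Big(\frac{u^2\rho}{f_0\sigma^2}\Big)^{1/4}M^{1/2},\qquad\Lambda=\frac\Sigma{\sigma^2},\qquad\Gamma=\operatorname{diag}(\Lambda,\gamma^2),$$

$$p=\frac{\det D}{u^d\sqrt{\det\Lambda}},\qquad e^{-J}=\sqrt{2\pi}\,up.$$

Then $\|D\|\le e^{-cu^2}$ and $J\sim-\log p\sim u^2/2$. With $C_0$ a large constant, let

$$\mathcal I=[-1/\log u,\,1/\log u],\qquad\mathcal W=\{t:|t|\le C_0(u/\sqrt\rho)^{1/2}\}.$$

On $\mathcal W$ we have $|Dt|=O(u)$ and $v|t|=o(\delta_n)$. For $\tau\in\mathcal I$,

$$T_n(ve^\tau)=(1+o(1))D\hat t_\tau.\tag{4.5}$$

*Rounding* will mean moving each coordinate toward zero to the nearest multiple of $1/u$. It maps $\mathcal W\times\mathcal I$ into itself.

Let $0\le\chi\le1$ be smooth and even, equal to 1 on $|z|\le1/2$ and to 0 on $|z|\ge1$. Let $\kappa$ be $K\chi(\cdot/u)$ divided by its $L^2$ norm. For $w=(t,\tau)$, put

$$\kappa_w(z)=e^{-d\tau/2}\kappa(e^{-\tau}(t-z)),\qquad Y(w)=\mathbb G_\Pi\kappa_w,$$

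where $\mathbb G_\Pi$ is $\mathbb G$ with the sample replaced by $\Pi$. For $\tau\in\mathcal I$, $Y(w)$ and its derivatives depend only on the points of $\Pi/v$ within $2u$ of $t$. Derivatives of $\kappa_w$ are taken in $w$. Since $\|\kappa_w\|_2\equiv1$ and $\kappa$ is even,

$$\int\kappa_w\nabla\kappa_w=0,\qquad-\int\kappa_w\nabla^2\kappa_w=\int\nabla\kappa_w\nabla\kappa_w^\top,\tag{4.6}$$

and the last matrix is $\Gamma+o(1)$ for $\tau\in\mathcal I$.

Under (1.1), the tail of $Y$ at level $u$ need not be equivalent to a normal tail, so we center $Y$ through its cumulant function. For $|\tau|\le1$, let

$$\psi_\tau(\lambda)=\mu\int\big(e^{\lambda\kappa_w/\sqrt\mu}-1-\lambda\kappa_w/\sqrt\mu\big)\,dz.$$

Since $\psi_\tau''=1+o(1)$ on $[0,2u]$, the equation $\lambda\psi_\tau'(\lambda)-\psi_\tau(\lambda)=J$ has a unique positive root $\lambda_\tau\sim u$. Put $m(\tau)=\psi_\tau'(\lambda_\tau)\sim u$ and $\phi_w=\lambda_\tau\kappa_w/\sqrt\mu$. The definition of $m$, parity, and differentiation of $\lambda_\tau m-\psi_\tau(\lambda_\tau)=J$ give

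$$\sqrt\mu\int\kappa_w(e^{\phi_w}-1)=m(\tau),\qquad\sqrt\mu\int\nabla\kappa_w\,(e^{\phi_w}-1)=(0,m'(\tau)).\tag{4.7}$$

Differentiating the equation for $\lambda_\tau$ gives

$$\psi_\tau''(\lambda_\tau)\,\partial_\tau\lambda_\tau=-\lambda_\tau\int\kappa_w\,\partial_\tau\kappa_w\,e^{\phi_w}=o(u).$$

Differentiating (4.7) and using (4.6) then gives

$$m''=\lambda_\tau\int\{\kappa_w\partial_\tau^2\kappa_w+(\partial_\tau\kappa_w)^2\}+o(u)=o(u).$$

Finally, set

$$U(w)=u\{Y(w)-m(\tau)\},\qquad\zeta(w)=u^{-1}\nabla U(w).$$

**Lemma 4.1.** *There is an event $F\subset E_n$, with $P(E_n\setminus F)\le Ce^{-u^2}$, on which the following holds. For every $\tau\in\mathcal I$, $\hat t_\tau$ lies in $\mathcal W$ and maximizes there a function*

$$H(t,\tau)=U(t,\tau)-\tfrac12|Dt|^2+o(1)(1+|Dt|^2),\tag{4.8}$$

*where $o(1)$ has a nonrandom uniform bound. Also, whenever $w$ and $w+y/u$ lie in $\mathcal W\times\mathcal I$,*

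$$|U(w+y/u)-U(w)|\le|y||\zeta(w)|+C|y|^2.\tag{4.9}$$

**Proof.** For $C_0$ large, (4.3) confines $\hat t_\tau$ to $\mathcal W$ with the stated probability. Take

$$H(t,\tau)=\frac{ue^{d\tau/2}\sqrt\mu}{\sigma f_0}\{\hat f_{n,h}(vt)-f_h(0)\}-um(\tau),$$

and use (4.1). By Lemma 5.2, $f_h(vt)-f_h(0)$ contributes $-\frac12|Dt|^2+o(1)(1+|Dt|^2)$. On $E_n$, replacing the sample by $\Pi$ changes $H$ by at most

$$Cun(v/\delta_n)^{d+5}\le Cu\rho v(\log n)^{d+5}=o(1).$$

The set $\mathcal W\times\mathcal I$ is covered by $e^{O(u^2)}$ unit cubes. On each, apply Lemma 5.1 with $y$ a large multiple of $u$. For the kernel $K/\sigma-\kappa$ we may take $a=Cu^{-4}$, so the truncation changes $H$ by $O(u^{-2})$. For $\nabla^2\kappa_w$ we may take $a=C$, so $\|\nabla^2U\|\le Cu^2$. This gives (4.9). □

**Lemma 4.2.** *The following hold uniformly for $w=(t,\tau)$ and $\tilde w$ in $\mathcal W\times\mathcal I$.*

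(a) *For fixed $b\ge0$ and all real $\ell$, $P(U(w)+b|\zeta(w)|\ge\ell)\le C_b\,p\,e^{-\ell\lambda_\tau/u}$.*

(b) *If $|Dt|^2+|\ell|=O(\log u)$, then $P(U(w)\ge\ell,\ |\zeta(w)|\le1)\ge pe^{-\ell}u^{-o(1)}$.*

(c) *If $Dt$ stays bounded, the law of $(U(w),\zeta(w))$, divided by $p$, converges vaguely to $e^{-\ell}d\ell\otimes\mathcal N(0,\Gamma)$.*

(d) *For $\ell\ge0$,*

$$P(U(w)\ge-\ell,\ U(\tilde w)\ge-\ell)\le\exp\{-J+2\ell-cu^2\min(|w-\tilde w|^2,1)\}.$$

**Proof.** Write $\lambda=\lambda_\tau$. For bounded $g$,

$$\log Ee^{\mathbb G_\Pi g}=\mu\int\big(e^{g/\sqrt\mu}-1-g/\sqrt\mu\big)q,\tag{4.10}$$

and replacing $q$ by 1 can only increase this. After tilting by $e^{\mathbb G_\Pi g}$, the process $\Pi/v$ is Poisson with intensity $\mu qe^{g/\sqrt\mu}$. When $\|g\|_\infty=O(u)$, it is a superposition of $\lceil\mu\rceil$ i.i.d. Poisson processes of bounded intensity. Their centered integrals of functions bounded in $L^2\cap L^\infty$ have bounded fourth moments. Hence (F3) applies under each tilt below, with error $O(\mu^{-1/2})=o(1/u)$.

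(a) It suffices to treat $U+\mathbf b\cdot\zeta$ for each $\mathbf b\in\{-b,b\}^{d+1}$. The event is then $\{\mathbb G_\Pi g\ge y\}$, where

$$g=\kappa_w+\mathbf b\cdot\nabla\kappa_w/u,\qquad y=m+(\mathbf b_{d+1}m'+\ell)/u.$$

By (4.10), Taylor's formula and (4.7),

$$\log Ee^{\lambda\mathbb G_\Pi g}\le\psi_\tau(\lambda)+\lambda\mathbf b_{d+1}m'/u+C.$$

Let $\tilde E$ denote expectation after tilting by $e^{\lambda\mathbb G_\Pi g}$. The probability in question is at most

$$Ce^{-J-\lambda\ell/u}\,\tilde E\big[e^{-\lambda(\mathbb G_\Pi g-y)};\ \mathbb G_\Pi g\ge y\big].$$

The tilted variance of $\mathbb G_\Pi g$ tends to 1. By (F3), every interval of length $1/u$ therefore has tilted probability at most $C/u$. So the expectation is at most $C/u$, and (a) follows.

(b), (c) Let $\tilde P$ be the law tilted by $e^{\lambda Y(w)}$, and put

$$\Delta=v^2(1+|t|^2)\le\frac{C(1+|Dt|^2)}{u\sqrt\mu}=o(u^{-2})(1+|Dt|^2).$$

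The bound on $1-q$ gives

$$dP/d\tilde P=\exp\{-J-\lambda U/u+O(u^2\Delta)\}.$$

By (4.6) and (4.7), under $\tilde P$ the vector $(Y-m,\zeta)$ has mean $O(u\Delta)=o(1)$ and covariance $\operatorname{diag}(1,\Gamma)+o(1)$. For $\ell=O(\log u)$, fixed $r>0$ and a fixed bounded convex set $\mathcal C$, (F3) yields

$$\tilde P(\ell\le U\le\ell+r,\ \zeta\in\mathcal C)=\frac{r\,\mathcal N(0,\Gamma)(\mathcal C)+o(1)}{\sqrt{2\pi}\,u}.$$

The last two displays give both assertions.

(d) Apply the exponential Markov inequality to $\mathbb G_\Pi g$, with $g=(\lambda\kappa_w+\tilde\lambda\kappa_{\tilde w})/2$ and $\tilde\lambda=\lambda_{\tilde\tau}$. The identity

$$e^{(x+y)/2}=\tfrac12(e^x+e^y)-\tfrac12(e^{x/2}-e^{y/2})^2$$

shows that (4.10) is at most

$$\tfrac12\{\psi_\tau(\lambda)+\psi_{\tilde\tau}(\tilde\lambda)\}-\tfrac18\|\lambda\kappa_w-\tilde\lambda\kappa_{\tilde w}\|_2^2.$$

The squared norm is at least $\lambda\tilde\lambda\|\kappa_w-\kappa_{\tilde w}\|_2^2$. Finally, $\|\kappa_w-\kappa_{\tilde w}\|_2^2\ge c\min(|w-\tilde w|^2,1)$. For small $|w-\tilde w|$, this follows from Taylor's formula and $\Gamma>0$. Otherwise it follows because $\mathcal I$ shrinks to 0, $\kappa\to K/\sigma$ in $L^2$, and $\sup_{|t|\ge\delta}\int K(z)K(z+t)\,dz<\sigma^2$. □

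Summing (a) over the lattice gives, for each $\tau\in\mathcal I$ and $\ell\ge0$,

$$P\Big(\max_{t\in\mathcal W\cap u^{-1}\mathbf Z^d}\big\{U(t,\tau)+b|\zeta(t,\tau)|-\tfrac18|Dt|^2\big\}\ge\ell\Big)\le C_be^{-\ell/2}.\tag{4.11}$$

**Lemma 4.3.** *Let the points of $\mathcal S\subset\mathcal W\times\mathcal I$ be at mutual distance at least $(\log u)/u$, and suppose $|Dt|^2+|\ell|=O(\log u)$ on $\mathcal S$. The probability that no $w\in\mathcal S$ has $U(w)\ge\ell$ and $|\zeta(w)|\le1$ is at most $\exp\{-|\mathcal S|\,pe^{-\ell}u^{-o(1)}\}$.*

**Proof.** Partition $t$-space into cubes of side $5u$. Of the $2^d$ parity classes of cubes, keep the one containing the most points of $\mathcal S$. Events in different kept cubes are independent.

Each cube has $u^{O(1)}$ points. By Lemma 4.2(d), two given points both succeed with probability at most $pu^{O(1)}e^{-c\log^2u}$. By Lemma 4.2(b) and Bonferroni's inequality, a cube with $k$ points contains a success with probability at least $kpe^{-\ell}u^{-o(1)}$. Multiply the failure probabilities. □

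Call $t\in u^{-1}\mathbf Z^d$ *high* if $U(t,0)\ge-u$.

**Lemma 4.4.** *For each $\varepsilon>0$ there are $\delta,c>0$ with the following property. Uniformly for lattice points $t$ with $Dt$ bounded, the probability that $t$ is high and one of the following fails is at most $pe^{-cu^2}$:*

(a) *$\|u^{-2}\nabla^2U(w)+\Gamma\|\le\varepsilon$ whenever $|w-(t,0)|\le\delta$;*

(b) *no high point $\tilde t$ has $\delta\le|\tilde t-t|\le u^3$.*

**Proof.** Let $w=(t,0)$. Let $g_0$ be a second partial derivative of $\kappa_w$, and put $g=\pm(g_0-\langle g_0,\kappa_w\rangle\kappa_w)$. If $t$ is high and $\mathbb G_\Pi g>\varepsilon'u$, then for $r>0$,

$$\mathbb G_\Pi(\kappa_w+rg)\ge(1+r\varepsilon'-o(1))u,\qquad\text{while}\qquad\|\kappa_w+rg\|_2^2\le1+Cr^2.$$

For small fixed $r$, (5.1) bounds the probability of this by $e^{-(1/2+c)u^2}$. The same bound holds for $\{Y(w)>(1+\varepsilon')u\}$. Outside these events, (4.6) shows that a high point has $\|\nabla^2Y(w)+u\Gamma\|\le C\varepsilon'u$.

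Next apply Lemma 5.1 to the increments of $\nabla^2\kappa_w$ on a cube of side $2\delta$, rescaled to unit size, with $a=C\delta$. Outside probability $e^{-u^2}$, the oscillation of $\nabla^2Y$ on that cube is at most $C\delta u$. Since $m''=o(u)$, small $\varepsilon'$ and $\delta$ give (a). Part (b) follows by summing Lemma 4.2(d), with $\ell=u$, over $u^{O(1)}$ points. □

**Proof of Theorem 2.1(iii).** For $t\in u^{-1}\mathbf Z^d$, write

$$\zeta(t,0)=(\Lambda y_t,\eta_t),\qquad\xi_t=U(t,0)-\tfrac12|Dt|^2+\tfrac12y_t^\top\Lambda y_t,$$

and call $(Dt,\xi_t,\eta_t,y_t)$ the *mark* of $t$. Call $t$ a *peak* if $y_t\in\mathcal Q=[-\frac12,\frac12)^d$. Let $\Xi_n$ be the point process of the triples $(Dt,\xi_t,\eta_t)$ of the peaks.

*Step 1: $\Xi_n\Rightarrow\Xi$.* There are $u^d/\det D=(p\sqrt{\det\Lambda})^{-1}$ points $Dt$ per unit volume. By Lemma 4.2(c) and a change of variables,

$$\text{the mean measure of the marks converges vaguely to }\nu\otimes dy.\tag{4.12}$$

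In particular, $E\Xi_n\to\nu$ vaguely.

Points with marks in a fixed compact set are high for large $n$. The expected number of them that violate Lemma 4.4 is $O(e^{-cu^2})$. For the others,

$$y_{t+j/u}=y_t-j+O(\varepsilon|j|),\qquad j\in\mathbf Z^d,\ |j|\le\delta u.\tag{4.13}$$

Suppose such a point is a peak and has another high peak $t+j/u$ within distance $u^3$. For small $\varepsilon$, Lemma 4.4(b) and (4.13) force $|j|\le C$, and $y_t$ must lie within $C\varepsilon$ of $\partial\mathcal Q$. By (4.12), the expected number of these points is $O(\varepsilon)+o(1)$. Since $\varepsilon$ is arbitrary, the expected number of peaks with marks in a given compact set and another high peak within $u^3$ tends to zero.

Partition $t$-space into cubes of side $u^2$, and discard the lattice points within $3u$ of a face. This removes an expected number $O(1/u)$ of marks from any compact set. The remaining cubes contribute independently, each with expected count $u^{O(1)}p=o(1)$. By the preceding paragraph, cubes with several peaks in the compact set contribute a total expected count $o(1)$. Hence, for continuous $\varphi\ge0$ of compact support,

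$$-\log Ee^{-\int\varphi\,d\Xi_n}=\int(1-e^{-\varphi})\,dE\Xi_n+o(1)\to\int(1-e^{-\varphi})\,d\nu.$$

*Step 2: the maximizer is near a peak with a tight mark.* By Step 1, with probability close to 1 some peak has its mark in a large fixed compact set. By Lemma 4.1, $\inf_{|s|\le S}H(\hat t_{s/u},s/u)$ is therefore bounded below in probability.

Let $t$ be the rounding of $\hat t_{s/u}$, and put $b=S+\sqrt d$. On $F$,

$$H(\hat t_{s/u},s/u)\le U(t,0)+b|\zeta(t,0)|-\tfrac14|Dt|^2+C.$$

Compare this with (4.11), applied with $b+1$. It follows first that $|\zeta(t,0)|+|Dt|^2=O_P(1)$, and then that $U(t,0)=O_P(1)$, uniformly in $|s|\le S$. So the mark of $t$ lies in a fixed compact set with probability close to 1.

By (4.12), outside probability $O(\varepsilon)+o(1)$, no mark in that set has $y_t$ within $C\varepsilon$ of $\partial\mathcal Q+\mathbf Z^d$. Choose $j\in\mathbf Z^d$ with $y_t-j\in\mathcal Q$. By (4.13), $t^*(s)=t+j/u$ is then a peak. Its mark is tight by Lemma 4.4(a), and $\hat t_{s/u}-t^*(s)=O_P(1/u)$, uniformly in $|s|\le S$.

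*Step 3: identification.* Lemma 4.4(a) holds for every $\varepsilon$. With (4.8), it gives

$$H(t+y/u,s/u)=\xi_t+s\eta_t-\tfrac12\gamma^2s^2-\tfrac12(y-y_t)^\top\Lambda(y-y_t)+o_P(1),$$

uniformly over bounded $(y,s)$ and over peaks $t$ with marks in any fixed compact set. Take $y=y_t$ and use the maximality of $\hat t_{s/u}$. It follows that the value of $\xi+s_j\eta$ at $t^*(s_{n,j})$ is, up to $o_P(1)$, at least its value at each of these peaks.

In any joint subsequential limit with $\Xi_n$, the triple of $t^*(s_{n,j})$ is thus a point of $\Xi$ that maximizes $\xi+s_j\eta$. This point is unique. By (4.5) and Step 2, $T_n(ve^{s/u})=Dt^*(s)+o_P(1)$ uniformly in $|s|\le S$, which completes the proof. □

**Proof of Theorem 2.2.** (i) Sufficiency is Theorem 2.1(iii) with $s_{n,1}=u_n\log(h_n/v_n)$.

For necessity, suppose $\varepsilon_nu_n\ge s>0$ along a subsequence. Let $h_n$ be whichever of $v_n$ and $v_ne^{s/u_n}$ gives the larger first coordinate of $\hat\theta_{n,h}$. The first coordinate of $M^{-1/2}T_n(h_n)$ converges in law to the larger of the first coordinates of $M^{-1/2}\mathcal X(0)$ and $M^{-1/2}\mathcal X(s)$. These two variables are centered. They differ with positive probability, because different points of $\Xi$ win at $0$ and $s$ with positive probability. Their maximum therefore has positive mean.

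(ii) Each point of $\Xi$ is overtaken, for large $s$, by a point with larger $\eta$. So infinitely many points win at $s=1,2,\dots$. The $x$-coordinates are i.i.d. normal and independent of the pairs $(\xi,\eta)$. Hence $\{\mathcal X(j):j\ge1\}$ is almost surely dense in $\mathbf R^d$.

Given a finitely supported law, choose an almost everywhere continuous $g$ such that $g(\mathcal X(0))$ has that law. Let $h_n=v_ne^{j/u_n}$, where $1\le j\le k$ minimizes $|T_n(v_ne^{j/u_n})-g(T_n(v_n))|$. This choice obeys the constraint defining $\mathcal H$ for large $n$. The minimum converges in law to $\min_{1\le j\le k}|\mathcal X(j)-g(\mathcal X(0))|$, which tends to zero as $k\to\infty$. Finitely supported laws are weakly dense, so a diagonal argument finishes the proof. □

**Proof of Theorem 3.1.** *Step 1: one short interval.* We show that, for fixed $k>1$, as $n\to\infty$ and $\rho\to0$,

$$P\Big(E_n;\ \sup_{\tau\in\mathcal I}|D\hat t_\tau|^2>2k\log u\Big)\le u^{1-k+o(1)}.\tag{4.14}$$

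For each $\tau\in\mathcal I\cap u^{-1}\mathbf Z$, apply Lemma 4.3 with $\ell=-\varepsilon\log u$ and

$$\mathcal S=\{t\in u^{-1}(\log u)\mathbf Z^d:|Dt|\le1\}\times\{\tau\}.$$

Here $|\mathcal S|p=u^{-o(1)}$. By Lemma 4.1, on $F$ and outside probability $Cu\exp(-u^{\varepsilon-o(1)})$,

$$H(\hat t_\tau,\tau)\ge-\varepsilon\log u-C\quad\text{for all }\tau\in\mathcal I.$$

If also $|D\hat t_\tau|^2>2k\log u$, then the rounding $w=(t,\tilde\tau)$ of $(\hat t_\tau,\tau)$ satisfies

$$|Dt|^2>2k\log u-1,\qquad U(w)+\sqrt{d+1}\,|\zeta(w)|\ge(\tfrac12-o(1))|Dt|^2-\varepsilon\log u.$$

There are at most $u$ values of $\tilde\tau$. By Lemma 4.2(a), the probability that such a $w$ exists is at most

$$u^{1+\varepsilon+o(1)}\int_{|x|^2>2k\log u-2}e^{-(1/2-o(1))|x|^2}dx=u^{1-k+\varepsilon+o(1)}.$$

Since $\varepsilon$ is arbitrary, (4.14) follows.

*Step 2: the upper bounds.* Fix $0<\varepsilon<1/3$, and for $j\in\mathbf Z$ let

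$$B_j=\{h\in[a_n,b_n]:|\log(hn^{1/(d+4)})-j|\le\tfrac12\}.$$

This set is empty unless $|j|=O(\log n)$. Let $j_0$ and $n$ be large.

For $j\le-j_0$, we have $u^2\asymp|j|$ on $B_j$, and $B_j$ is covered by $O(\log|j|)$ intervals $ve^{\mathcal I}$ with $v\in B_j$. By (4.5) and (4.14) with $k=3+\varepsilon$,

$$P\Big(E_n;\ \sup_{B_j}|T_n|^2>(3+2\varepsilon)\log|j|\Big)\le|j|^{-1-\varepsilon/4}.$$

These bounds have a small sum, and $\log|j|\le\log\log n+C$.

For $|j|<j_0$, (4.3) gives $\sup_{B_j}|T_n|=O_P(1)$.

For $j\ge j_0$, choose $v\in B_j$, so that $\mu\ge\rho\ge e^j$. By (4.3), $\sup_{|\tau|\le1}|\hat t_\tau|\le2$ on $E_n$, outside probability $C\exp(-ce^j)$. These bounds also have a small sum. Moreover, for $x^2=(2+3\varepsilon)\log\log n$,

$$P\Big(\sup_{|t|\le2,\,|\tau|\le1}|V_n(t,\tau)|>x\Big)\le C_\varepsilon e^{-(1-\varepsilon)x^2/2}=o(1/\log n).$$

To see this, take sufficiently fine fixed nets of the parameter set and of the unit sphere. Each unit projection of $V_n(t,\tau)$ is $\mathbb Gg$ with $\|g\|_2=1$, so (5.1) gives the bound at the net points. Lemma 5.1 gives $\sup\|\nabla V_n\|\le Cx$ outside probability $Ce^{-x^2}$, which controls the interpolation. Now apply (4.4) and sum over $j$.

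Letting $n\to\infty$ and then $j_0\to\infty$ gives the bound with constant 3. If $\liminf na_n^{d+4}>0$, the blocks with $j\le-j_0$ are empty, which gives the constant 2.

*Step 3: the lower bound.* Fix $0<k<3$ and $0<\varepsilon<(3-k)/2$, and put

$$r^2=k\log\log n,\qquad\ell=(k/2+\varepsilon)\log\log n.$$

Use the bandwidths $v_j=n^{-\alpha}e^{4j}$, $1\le j\le(\alpha-\beta)(\log n)/4-1$, and attach the index $j$ to the objects built from $v_j$. They all use the same $\Pi$. Since $u_j^2\asymp\log n$, we have $P(\bigcap_jF_j)\to1$.

Let $\mathcal S_j$ consist of the points $(t,\tau)$ of $u_j^{-1}(\log u_j)\mathbf Z^{d+1}$ with $r+1\le|D_jt|\le r+2$ and $\tau\in\mathcal I_j$. Then $|\mathcal S_j|p_j\ge(\log n)^{1/2-o(1)}$. Say that $j$ *succeeds* if $U_j(w)\ge\ell$ for some $w\in\mathcal S_j$.

In the original coordinates $x=v_jt$, we have $D_jt=c_jM^{1/2}x$ for scalars $c_j$ with $c_{j+1}/c_j\to e^d>2$, uniformly in $j$. Success of $j$ depends only on $\Pi$ in the shell

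$$r+\tfrac12<c_j|M^{1/2}x|<r+3.$$

These shells are disjoint, and they move inward as $j$ increases. By independence and Lemma 4.3, the probability that no $j$ succeeds is at most

$$\exp\{-(\log n)^{3/2-k/2-\varepsilon-o(1)}\}\to0.$$

Let $j^*$ be the first successful index. Let $w^*=(t^*,\tau^*)$ be the first point of $\mathcal S_{j^*}$, in a fixed order, with $U_{j^*}(w^*)\ge\ell$. The event $\{j^*=j,\ w^*=w\}$ depends only on $\Pi$ outside $\{c_j|M^{1/2}x|\le r+\frac12\}$. It is therefore independent of $U_j$ and $\zeta_j$ on $\{|D_jt|\le r+\frac14\}\times\mathcal I_j$.

Apply (4.11), conditionally on this event, to the lattice points in that region at $\tau=\tau^*$. With Lemma 4.1, it shows that

$$\sup_{|D_{j^*}t|\le r}H_{j^*}(t,\tau^*)$$

is bounded above in probability. On the other hand, (4.8) gives $H_{j^*}(w^*)\ge(\varepsilon-o(1))\log\log n$. So, with probability tending to 1, the maximizer at the bandwidth $v_{j^*}e^{\tau^*}\in[a_n,b_n]$ lies outside $\{|D_{j^*}t|\le r\}$. By (4.5), $R_n\ge k-o(1)$ on this event. Since $k<3$ is arbitrary, (ii) follows. □

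## 5. Appendix

Three published results are used.

**(F1)** [2] The total variation distance between the binomial$(n,\pi)$ and Poisson$(n\pi)$ laws is at most $\pi$.

**(F2)** [9, Lemma 2.6] Let $Z$ be a Gaussian process with continuous paths on a $\sigma$-compact metric space, with $\operatorname{Var}(Z(s)-Z(t))\ne0$ for $s\ne t$. Almost surely, $Z$ attains its supremum at no more than one point.

**(F3)** [3] Let $Z_1,\dots,Z_k$ be i.i.d. centered random vectors with identity covariance. On convex sets, the law of $k^{-1/2}\sum Z_i$ differs from the standard normal law by at most $CE|Z_1|^3/\sqrt k$, where $C$ depends only on the dimension.

Let $N$ be a finite Poisson process, or the point process of an i.i.d. sample, whose mean density is at most $\mu$, where $\mu\ge1$. With $\mathbb G$ and $\Psi$ as in Section 4, Bernstein's inequality gives

$$P(\mathbb Gg\ge y)\le\exp\Big\{-\frac{y^2}{2\|g\|_2^2+2\|g\|_\infty y/\sqrt\mu}\Big\},\qquad y>0.\tag{5.1}$$

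**Lemma 5.1.** *Put $\|g\|=\|g\|_2+\|g\|_\infty$. Suppose $\|g_w\|\le a$ and $\|g_w-g_{\tilde w}\|\le a|w-\tilde w|$ on a unit cube of $\mathbf R^{d+1}$. Then, with constants depending only on $d$,*

$$P\Big(\sup_w|\mathbb Gg_w|>ay\Big)\le Ce^{-c\Psi(y)},\qquad y>0.$$

**Proof.** The paths are continuous, and we use standard dyadic chaining. At level $j\ge0$ there are at most $C2^{j(d+1)}$ links, each of norm at most $Ca2^{-j}$. By (5.1), a link exceeds $ay(j+1)2^{-j}/4$ in absolute value with probability at most $2e^{-c(j+1)\Psi(y)}$. These thresholds sum to $ay$. Summing the probabilities proves the bound when $\Psi(y)$ is large, and otherwise it is trivial. □

**Lemma 5.2.** *Assume (A) and (B). As $h\to0$, $\nabla^2f_h\to\nabla^2f$ uniformly near $\theta$, and $\nabla f_h(\theta)=o(h)$. For small $h$, $f_h$ has a unique maximizer $\theta_h=\theta+o(h)$, and*

$$f_h(\theta_h)-f_h(x)\ge c\min(|x-\theta_h|^2,1).$$

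*If $f$ has three continuous derivatives near $\theta$, then (2.1) holds.*

**Proof.** Take $\theta=0$. Write $f=f_1+f_2$, where $f_1$ is $C^2$ with compact support and $f_2$ is bounded and vanishes near 0. By (B), near 0 the contribution of $f_2$ to $f_h$ and its first two derivatives is $O(h^3)$. This gives the convergence of the Hessians, and

$$\nabla f_h(0)=\int K(z)\nabla f_1(-hz)\,dz+O(h^3).$$

The right side is $o(h)$ by dominated convergence and the symmetry of $K$.

Since $K$ is a probability density,

$$\limsup_{h\to0}\sup_{|x|>2\delta}f_h(x)\le\sup_{|x|>\delta}f(x)<f(0)=\lim_{h\to0}f_h(0).$$

For small $\delta$ and $h$, $f_h$ is uniformly strongly concave on $\{|x|\le2\delta\}$. The assertions about $\theta_h$ follow. Finally, $\nabla f_h(0)=(M+o(1))\theta_h$. When $f$ is $C^3$ near 0, we may take $f_1\in C^3$, and a second-order expansion of $\nabla f_1$ in the integral above gives (2.1). □
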